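# When First Order Efficiency Implies Second Order Efficiency on Gross Error Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimally robust influence curve can be realized by many estimators: M-estimators, L-estimators, one-step and studentized constructions. Ruckdeschel (2010b) solves the second order minimax problem on shrinking gross error neighborhoods for M-estimators under symmetry. We ask whether the construction matters at this order. For one-dimensional location, without symmetry and for smooth convex losses, we determine the second order minimax risk over all equivariant estimators with a quadratic stochastic expansion. The M-estimator and the L-estimator both attain it. In particular, Huber's estimator and the trimmed mean have the same standardized maximal MSE up to $o(n^{-1/2})$. For one-step estimators we compute the exact second order excess risk. In the Gaussian model it vanishes for the median as start, also after studentizing, but not for the Hodges–Lehmann start. The bound fails for cubic expansions, and in dimension two or more it already fails for quadratic ones.

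## 1 Motivation/introduction

Our starting point is the expansion, due to Ruckdeschel (2010a), of the maximal mean squared error (MSE) of a location M-estimator $S_n$ on thinned out gross error neighborhoods $\tilde{\mathcal Q}_n$ of radius $r/\sqrt n$. Under symmetry, for an influence curve (IC) with supremum $b$ and variance $v^2$, it reads

$$\sup_{Q_n\in\tilde{\mathcal Q}_n} n\,\mathrm{MSE}(S_n,Q_n)=v^2+r^2b^2+\frac r{\sqrt n}\big(v^2+b^2+2r^2b^2\big)+o(n^{-1/2}).\tag{1.1}$$

Ruckdeschel (2010b) minimizes (1.1) over the scores and finds that retuning the first order solution gains only $O(1/n)$. He reads this as a partial robust version of Pfanzagl's (1979) theorem that first order efficiency implies second order efficiency.

Pfanzagl's theorem, however, compares *different estimators with the same IC*, and (1.1) says nothing about these. Huber's estimator, the trimmed mean and the one-step estimators can all be given the optimal IC. They differ by random terms of order $1/n$, which under contamination enter both bias and variance at the order displayed in (1.1). So does the construction matter, and can some construction beat the M-estimator?

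**Notation 1.1.** As in the cited papers, f-o, s-o and t-o stand for first, second and third order, and f-o-o, s-o-o and t-o-o for the corresponding optimality.

Theorem 3.1 gives the s-o minimax risk over all equivariant estimators with a quadratic stochastic expansion. The expansion is required in the ideal model only. The theorem needs no symmetry, covers a class of convex losses, and bounds from below the excess risk of each individual estimator. For M-, L- and one-step estimators it identifies the s-o maximal risk exactly.

As a consequence, the L-estimator is s-o equivalent to the M-estimator. One-step estimators behave differently than in the ideal model, where any regular start will do. Under symmetry, an unstudentized one-step estimator is s-o-o if and only if the IC of its start is constant on the regions where the optimal IC is clipped.

Proposition 5.1 shows that both restrictions in Theorem 3.1, degree two and dimension one, are necessary.

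**Organization of the paper.** Section 2 introduces the model and the estimators, and Section 3 states the main theorem. Section 4 draws the consequences for classical estimators and compares them with earlier work. Section 5 treats cubic terms and higher dimensions. All proofs are in Appendix A.

## 2 Setup

### 2.1 One-dimensional location

The ideal observations are i.i.d. $F(\cdot-\theta)$. All estimators are translation equivariant, so we put $\theta=0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(F)$, and $L_2^0$ for its centered elements. On $F$ and on the loss $\ell$ we assume:

- **(F)** $F$ has a density $f>0$, and $\Lambda=-f'/f$ lies in $C^2(\mathbb R)\cap L_2(F)$ with $\Lambda'>0$.
- **(Lo)** $\ell\not\equiv0$ is even, convex and $C^4$, with $\ell(0)=0$ and with bounded derivatives of orders 2, 3 and 4.

Fix $r>0$. We observe
$$X_i=(1-U_i)X_i^{\rm id}+U_ix_i,\qquad i=1,\dots,n.$$
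Here the $X_i^{\rm id}$ are i.i.d. $F$, the $U_i$ are i.i.d. $\mathrm{Bin}(1,r/\sqrt n)$, the vector $(x_i)$ has an arbitrary law, and the three are independent. Let $K=\sum U_i$ and $\Omega_n=\{K<\varepsilon_0n\}$, with $\varepsilon_0>0$ fixed. Following Ruckdeschel (2010a), $\tilde{\mathcal Q}_n$ is the set of laws of $(X_i)$ given $\Omega_n$, and
$$R_n(S_n)=\sup_{Q_n\in\tilde{\mathcal Q}_n}\mathrm E_{Q_n}\,\ell(\sqrt n\,S_n).$$
Deterministic $(x_i)$ suffice for this supremum. We write $F_n$ for the empirical distribution function of the $X_i$, and $\mathbb G_n\phi=n^{-1/2}\sum\phi(X_i)$.

### 2.2 The first order solution

For $0<e<\mathrm E\Lambda_+$ define $c_-<0<c_+$ and $\psi$ by
$$\mathrm E(\Lambda-c_+)_+=\mathrm E(c_--\Lambda)_+=e,\qquad \psi=A\,\mathrm{med}\{c_-,\Lambda,c_+\},\qquad \langle\psi,\Lambda\rangle=1 .$$
With $\zeta\sim\mathcal N(0,1)$, put
$$b_\pm=Ac_\pm,\quad \beta=\tfrac r2(b_+-b_-),\quad \delta=\tfrac r2(b_++b_-),\quad v=\|\psi\|,\quad \lambda_j=\mathrm E\,\ell^{(j)}(\beta+v\zeta).$$
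Then $\lambda_1,\lambda_2>0$. We choose $e$ such that
$$2Ae\,\lambda_2=r\lambda_1.\tag{2.1}$$

**Lemma 2.1.** *Equation (2.1) has a solution. If $\sqrt nS_n=\mathbb G_n\tilde\psi-\tilde\delta+o_P(1)$ under $F^n$, with $\tilde\psi\in L_2^0$ and $\tilde\delta\in\mathbb R$, then $\liminf R_n(S_n)\ge\lambda_0$. The inequality is strict unless $(\tilde\psi,\tilde\delta)=(\psi,\delta)$.*

This is essentially known. The shift $\delta$ is that of Rieder (1980), and (2.1) corresponds to the clipping equation of Ruckdeschel and Rieder (2004).

For symmetric $F$ we have $\delta=0$, and we write $c=c_+$ and $b=b_+$. For the MSE, $\psi$ is then the usual Hampel-type IC with $\mathrm E(|\Lambda|-c)_+=r^2c$. For asymmetric $F$, the lemma shows that an unshifted Hampel-type IC with nonzero centering constant already loses at first order.

Let $y_\pm=\Lambda^{-1}(c_\pm)$. The *tails* are $I_+=[y_+,\infty)$ and $I_-=(-\infty,y_-]$. Drawing the $x_i$ i.i.d. from $q\,dF$ gives observations with $F$-density $1+g/\sqrt n$, where $g=r(q-1)$. Among these contaminations, f-o risk is maximal on
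$$\mathcal G_\pm=\{r(q-1):\ q\in L_2(F),\ q\ge0,\ \mathrm Eq=1,\ q=0\text{ off }I_\pm\}.$$
The least favorable pair of Huber (1968) and Rieder (1980) corresponds to
$$q_+=(\Lambda-c_+)_+/e,\qquad q_-=(c_--\Lambda)_+/e,\qquad g_\pm=r(q_\pm-1).$$
Put $d=(g_+-g_-)/2$. Since $\psi=A\Lambda-Ae(q_+-q_-)$, condition (2.1) says that
$$\lambda_2\psi+\lambda_1d=\lambda_2A\Lambda .\tag{2.2}$$
Taking the inner product with $\psi$ gives
$$\lambda_2v^2+\lambda_1\beta=\lambda_2A .\tag{2.3}$$

### 2.3 Estimators with a quadratic expansion

For an estimator $S_n$, define $D_n$ by
$$\sqrt n\,S_n=Z_n+D_n/\sqrt n,\qquad Z_n=\mathbb G_n\psi-\delta .$$

**Definition 2.2.** The class $\mathcal S$ consists of the equivariant $S_n$ for which, under $F^n$, $D_n$ is bounded in $L_2$ and
$$D_n=m+\mathbb G_n\xi+\frac1n\sum_{i\ne j}h(X_i,X_j)+o_P(1).\tag{2.4}$$
Here $m\in\mathbb R$, $\xi\in L_2^0$, and $h\in L_2(F\otimes F)$ is symmetric with $\int h(\cdot,y)\,dF(y)=0$. Regarding $h$ as an integral operator, we put
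$$\mu_S(g)=m+\langle\xi,g\rangle+\langle g,hg\rangle,\qquad g\in L_2^0 .$$

This is the usual two-term von Mises form. The term $\xi$ allows for tuning constants which depend on $n$, such as the s-o-o clipping height of Ruckdeschel (2010b).

We consider three constructions. Without loss, the origin is placed so that $\mathrm E[X\psi'(X)]=0$. Let $\hat M_n$ be the midpoint of the zeros of $t\mapsto\sum\psi(X_i-t)$, and let $J=\psi'\circ F^{-1}$. The M-, L- and one-step estimators are
$$M_n=\hat M_n-\frac\delta{\sqrt n},\qquad L_n=\int_0^1(F_n^{-1}-F^{-1})\,J\,du-\frac\delta{\sqrt n},$$
$$O_n=T_n+\frac{\sigma_n}n\sum_i\psi\Big(\frac{X_i-T_n}{\sigma_n}\Big)-\frac\delta{\sqrt n}.$$
The start $T_n$ is translation equivariant. The scale $\sigma_n>0$ is translation invariant, and $\sigma_n\equiv1$ is allowed. To stay below all breakdown points involved, we take
$$\varepsilon_0<\min\Big\{\tfrac14,\ F(y_-),\ 1-F(y_+),\ \tfrac{|b_\pm|}{b_+-b_-}\Big\}.$$

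Call a sequence of deterministic contaminations *extremal* if $n^{-1}\sum\psi(x_i)$ tends to $b_+$ or to $b_-$. On $\tau_n=\sqrt n\,(T_n,\sigma_n-1)^\top$ we assume:

- **(S1)** Each moment of $|\tau_n|$ is bounded, uniformly on $\tilde{\mathcal Q}_n$ and in large $n$.
- **(S2)** Under $F^n$ and along extremal sequences, $\tau_n=\mathbb G_n\chi+o_P(1)$. Here $\chi=(\chi_1,\chi_2)^\top$ is bounded, centered, and continuous at each point of $I_+\cup I_-$.
- **(S3)** $\langle\psi,\chi_1+y_\pm\chi_2\rangle\ge0$.

All three estimators belong to $\mathcal S$, by Lemma A.1.

## 3 The second order minimax risk

Put
$$a^*=\frac{r\lambda_2}2\Big(2A-v^2+\frac{b_+^2+b_-^2}2\Big).\tag{3.1}$$
For $S_n\in\mathcal S$, let $\mu=\mu_S-\mu_M$ and define the *s-o excess*
$$\Delta(S)=\frac{\lambda_1}2\Big[\sup_{g\in\mathcal G_+}\mu(g-d)-\inf_{g\in\mathcal G_-}\mu(g+d)\Big].\tag{3.2}$$
Since $g_+-d=g_-+d$, we always have $\Delta(S)\ge0$.

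**Theorem 3.1.** *Assume (F) and (Lo).*

*(a) Every $S_n\in\mathcal S$ satisfies*
$$\liminf_n\sqrt n\,\big(R_n(S_n)-\lambda_0\big)\ \ge\ a^*+\Delta(S)\ \ge\ a^* .$$

*(b) Let $S_n$ be $M_n$, $L_n$, or a one-step estimator satisfying (S1)–(S3). Then there is a constant $m_0$ such that*
$$R_n\Big(S_n+\frac{m_0}n\Big)=\lambda_0+\frac{a^*+\Delta(S)}{\sqrt n}+o(n^{-1/2}).$$
*If $F$ is symmetric and $S_n$ is an odd function of the sample, then $m_0=0$.*

*(c) If $S_n\in\mathcal S$ is nondecreasing in each observation and has $\xi=0$, then $\Delta(S)=0$. In particular $\Delta(M)=\Delta(L)=0$. Also $\Delta(O)=0$ if $\chi$ is constant on each tail.*

Thus $\lambda_0+a^*/\sqrt n$ is the s-o minimax risk in $\mathcal S$. By Lemma 2.1, admitting other ICs or shifts does not lower it. For the MSE, (2.3) gives $A=v^2+\beta^2$, and the minimax risk is
$$v^2+\beta^2+\frac r{\sqrt n}\Big(v^2+2\beta^2+\frac{b_+^2+b_-^2}2\Big)+o(n^{-1/2}).\tag{3.3}$$
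Under symmetry this is (1.1). Without symmetry, neither the skewness of $\psi$ nor the curvature of $t\mapsto\mathrm E\psi(X-t)$ enters, although the latter appears in the general expansion of Ruckdeschel (2010a).

**Remark 3.2.** (a) The bound comes from a cancellation. Let $P(t)=\mu(\frac12(g_++g_-)+td)$. Up to the factor $\lambda_1/\sqrt n$, replacing $M_n$ by $S_n$ changes the sum of the s-o risks at $g_+$ and $g_-$ by
$$P(1)-P(-1)-P'(1)-P'(-1).$$
The first two terms are the change in bias. The last two are the change in variance, and (2.2) gives them exactly this weight. The expression is the error of the trapezoidal rule for $\int_{-1}^1P'$, and it vanishes because $P$ is quadratic.

(b) The constant $m_0$ plays the role of the bias adjustment in Pfanzagl's theorem.

(c) Definition 2.2 does not control an estimator under arbitrary contamination. We therefore claim the matching upper bound only for the constructions in Theorem 3.1(b).

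## 4 Consequences: classical constructions

In this section $F$ is symmetric, $T_n$ is odd and $\sigma_n$ is even.

### 4.1 L-estimators

**Corollary 4.1.** *We have $R_n(L_n)=R_n(M_n)+o(n^{-1/2})$, and both estimators are s-o-o in $\mathcal S$.*

For $F=\mathcal N(0,1)$, $M_n$ is Huber's estimator and $L_n$ is the $\alpha$-trimmed mean with $\alpha=\Phi(-c)$. **So the optimally trimmed mean is as good as Huber's estimator to second order.**

### 4.2 One-step and studentized estimators

Let $\mathcal C\subset\mathbb R^2$ be the closed convex hull of $\chi(I_+)$. Put $u^*=\mathrm E[\chi_1q_+]$ and $B_{12}=\mathrm E[X\Lambda\psi']-1$.

**Corollary 4.2.** *Under (S1)–(S3),*
$$\lim_n\sqrt n\,\big(R_n(O_n)-R_n(M_n)\big)=\Delta(O)=\lambda_1r^2\max_{u\in\mathcal C}\,(u_1-u^*)(1+B_{12}u_2).$$

*(a) If $\chi_1$ is constant on $I_+$, then $O_n$ is s-o-o, whatever the IC $\chi_2$ of the scale estimator.*

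*(b) If $\sigma_n\equiv1$, then $\Delta(O)=\lambda_1r^2(\sup_{I_+}\chi_1-u^*)$. Hence $O_n$ is s-o-o if and only if $\chi_1$ is constant on $I_+$.*

The assumptions hold for the median and the Hodges–Lehmann estimator as starts. They also hold with the standardized median absolute deviation (MAD) as scale, provided $F^{-1}(3/4)<y_+$; see A.1.

**So one step from the median is s-o-o, and studentizing it costs nothing at this order. One step from the Hodges–Lehmann estimator is not s-o-o.** A second step removes the excess, because its start has IC $\psi$.

### 4.3 Illustration

Take $F=\mathcal N(0,1)$ and the MSE. The Hodges–Lehmann start has $\chi_1=\sqrt\pi\,(2\Phi-1)$. Corollary 4.2(b) and an integration by parts give
$$\Delta_{\rm HL}=4\sqrt\pi\,rA\int_c^\infty\Phi(-x)^2\,dx .$$

| $r$ | $c$ | $\alpha$ | f-o risk $\lambda_0$ | $a^*$ | $\Delta_{\rm HL}$ |
|---|---|---|---|---|---|
| 0.25 | 1.339 | 0.090 | 1.220 | 1.01 | 0.004 |
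| 0.5 | 0.862 | 0.194 | 1.636 | 2.06 | 0.07 |
| 1.0 | 0.436 | 0.331 | 2.964 | 6.31 | 0.86 |

The following cross-check of Corollary 4.1 is not used in the proofs. Expand the classical formulas for asymptotic bias and variance under contaminating mass $r/\sqrt n$ at $+\infty$. Passing from Huber's estimator to the trimmed mean changes the standardized squared bias and the variance by
$$\frac r{\sqrt n}\Big(\frac{r^2b}{\varphi(c)}-2r^2b^2\Big)\qquad\text{and}\qquad\frac r{\sqrt n}\Big(\frac{2\alpha b}{\varphi(c)}-2v^2\Big),$$
respectively. For $r=0.5$ these are about $+0.14/\sqrt n$ and $-0.14/\sqrt n$. They cancel for every $r$, because (2.1) reads $r^2+2\alpha=2\varphi(c)/c$, and $b/c=A=v^2+r^2b^2$.

### 4.4 Comparison with other approaches

The closest results are those of Ruckdeschel (2010a,b), and of Brandl (2008) for total variation neighborhoods. They concern M-estimators. We also recall an unpublished manuscript of Ruckdeschel on the MSE of one-step estimators, which we could not consult. Expansions for particular starts may overlap with it.

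Second order representations of robust estimators in the ideal model are classical; see Jurečková and Sen (1996) and Omelka (2010). La Vecchia, Ronchetti and Trojani (2012) study boundedness of the second von Mises kernel of M-functionals. These works do not address s-o minimax risk.

In the ideal model, the results of Pfanzagl (1979) and of Bickel, Chibisov and van Zwet (1981) rest on the efficient procedure being f-o optimal among all competitors. Theorem 3.1 has a different source, as Section 5 shows. The segment from $g_-$ to $g_+$ is a hardest one-dimensional subproblem for affine estimators, in the sense of Donoho (1994). Our observation is that this segment also rules out any gain from quadratic terms.

## 5 Ramifications: cubic terms and higher dimensions

In this section the loss is $|\cdot|^2$. Call $S_n$ *uniformly linear* if $\sup_{\tilde{\mathcal Q}_n}\mathrm E|\sqrt nS_n-Z_n|^2\to0$. The estimators of Theorem 3.1(b) are uniformly linear.

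We also consider $F=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^p$, with the same neighborhoods. There $\delta=0$, and the f-o-o IC has the form $\psi(x)=Ax\min\{1,c/|x|\}$ (Rieder 1994, Theorem 5.5.7). We put $b=Ac$.

**Proposition 5.1.** *In each of the two cases below there are a translation invariant statistic $C_n$, with all moments bounded on $\tilde{\mathcal Q}_n$, and a constant $\kappa>0$ such that*
$$R_n\big(S_n+t_nC_n/\sqrt n\big)=R_n(S_n)-(\kappa+o(1))\,t_n$$
*for every uniformly linear $S_n$ and every sequence $0<t_n\to0$.*

*(a) In the model of Section 2, $\kappa=4\beta r^3$. Up to $o_P(1)$, $C_n$ is a cubic polynomial in one statistic $\mathbb G_n\phi$.*

*(b) For Gaussian location with $p\ge2$, $\kappa=2br^3(1-1/p)$. Up to $o_P(1)$, $C_n$ is a quadratic polynomial in finitely many such statistics.*

Take $t_n=t/\sqrt n$ with $t$ large. This leaves the IC unchanged and lowers the s-o term by $\kappa t$. **So there is no s-o bound once cubic terms are admitted, and for $p\ge2$ there is none even for quadratic expansions.** Taking $t_n=t/n$ in (a) shows that no uniformly linear estimator is t-o-o in $\mathcal S$.

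Nonlinear improvement of linear minimax rules goes back to Sacks and Strawderman (1982). The statistic in (b) reads the direction of contamination from a second moment matrix, an idea familiar from Diakonikolas et al. (2016).

## Appendix A. Proofs

### A.1 Preliminaries

The letter $C$ denotes constants which do not depend on $n$ or on the contamination. "Bounded moments" means that each moment is bounded in this sense, for large $n$. An $o_P(1)$ term with bounded moments tends to zero in every $L_k$.

By Hoeffding's inequality, $\Pr(\Omega_n^c)$ is exponentially small. So we work with the unconditional law, and in upper bounds we set $D_n$ and $\tau_n$ to zero off $\Omega_n$. This changes the risks by exponentially small amounts.

Let $W_n\phi=n^{-1/2}\sum_{i=1}^n\phi(X_i^{\rm id})$, which is independent of $U=(U_i)$. Its limit is the centered Gaussian process $W$ on $L_2^0$ with covariance $\langle\cdot,\cdot\rangle$. For deterministic $(x_i)$ and bounded centered $\phi$,
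$$\mathbb G_n\phi=W_n\phi+r\bar\phi_n+o_P(1),\qquad\bar\phi_n=n^{-1}\sum\phi(x_i).\tag{A.1}$$
Indeed, the remainder is centered with variance $O(n^{-1/2})$. All terms in (A.1) have bounded moments. We also use the representation
$$\psi(x)=\int\big(F(y)-1\{x\le y\}\big)\,\psi'(y)\,dy .\tag{A.2}$$

Let $F_n^{\rm id}$ be the empirical distribution function of the $X_i^{\rm id}$, and put $\eta_n=\|F_n^{\rm id}-F\|_\infty+K/n$. Then $\|F_n-F\|_\infty\le\eta_n$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, $\sqrt n\eta_n$ has bounded moments, and $\Pr(\eta_n>\epsilon)$ is exponentially small for each $\epsilon>0$. Being log-concave, $F$ has all moments. Hence $\sqrt nV_n$ has bounded moments whenever
$$|V_n|\le C\eta_n\ \text{ for small }\eta_n,\qquad|V_n|\le C\big(1+\max_i|X_i^{\rm id}|\big)\ \text{ on }\Omega_n .\tag{A.3}$$

By the choice of $\varepsilon_0$, (A.3) holds for the supremum of $|F_n^{-1}-F^{-1}|$ over $[F(y_-),F(y_+)]$. It holds for $\hat M_n$, because $|\int\psi(\cdot-t)\,d(F_n-F)|\le C\eta_n$ and $\mathrm E\psi(X-t)$ has slope $-1$ at $0$.

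It also holds for the errors of the median, the Hodges–Lehmann estimator and the MAD, which gives (S1) for the examples of Section 4.2. Their usual linearizations persist along extremal sequences, which gives (S2). For the median and the MAD, only $o_P(\sqrt n)$ outliers fall near the quantiles involved. For the Hodges–Lehmann estimator, pairs of two outliers have total weight $O_P(1/n)$. Finally, (S3) holds because $\chi_2$ is even and $\chi_1$ has the sign of $\psi$.

### A.2 Proof of Lemma 2.1

Both sides of (2.1) are continuous in $e$. From $\langle\psi,\Lambda\rangle=1$ we get
$$\frac r{\mathrm E|\Lambda|}\le\beta\le\frac r{2e},\qquad\frac1{\|\Lambda\|}\le v\le\frac\beta r .$$
As $e\downarrow0$, $A$ and $v$ converge to finite limits. So the left side of (2.1) tends to $0$, while $\lambda_1$ stays away from $0$. As $e\uparrow\mathrm E\Lambda_+$, we have $c_\pm\to0$ and $A\to\infty$, while $(\beta,v)$ stays in a compact subset of $(0,\infty)^2$. So (2.1) has a solution.

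Let $G(w,s)=\mathrm E\ell(w+s\zeta)$. This function is convex, even in $w$ and strictly increasing in $|w|$. Its gradient at $(\beta,v)$ is $(\lambda_1,v\lambda_2)$. Equivariance and Le Cam's third lemma give $\langle\tilde\psi,\Lambda\rangle=1$. The same lemma under $g_\pm$, Fatou's lemma and (2.2) give
$$\begin{aligned}\liminf R_n(S_n)&\ge\max_\pm G\big(\langle\tilde\psi,g_\pm\rangle-\tilde\delta,\|\tilde\psi\|\big)\ \ge\ G\big(\langle\tilde\psi,d\rangle,\|\tilde\psi\|\big)\\&\ge\lambda_0+\lambda_1\langle\tilde\psi-\psi,d\rangle+\lambda_2v(\|\tilde\psi\|-v)\\&=\lambda_0+\lambda_2\big(v\|\tilde\psi\|-\langle\tilde\psi,\psi\rangle\big).\end{aligned}$$
The last bracket is positive unless $\tilde\psi=\psi$. In that case the maximum in the first line is $G(\beta+|\delta-\tilde\delta|,v)$. ∎

### A.3 Expansions of the three constructions

**Lemma A.1.** *For $M_n$, $L_n$ and $O_n$, the term $D_n$ has bounded moments, and (2.4) holds with $\xi=0$.*

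*Proof. One-step estimator.* For $\vartheta\in\mathbb R\times(-1,\infty)$ put
$$\psi_\vartheta(x)=\vartheta_1+(1+\vartheta_2)\,\psi\Big(\frac{x-\vartheta_1}{1+\vartheta_2}\Big),\qquad\dot\psi(y)=\big(1-\psi'(y),\ \psi(y)-y\psi'(y)\big)^\top.$$
The function $\dot\psi$ is bounded and centered. The $\vartheta$-gradient of $\psi_\vartheta(x)$ is $\dot\psi((x-\vartheta_1)/(1+\vartheta_2))$, so $\psi_\vartheta$ is Lipschitz in $\vartheta$, uniformly in $x$. By (A.2),
$$\mathrm E\psi_\vartheta=\vartheta_1+(1+\vartheta_2)\int\big[F(y)-F(y+\vartheta_1+\vartheta_2y)\big]\psi'(y)\,dy=\tfrac12\vartheta^\top B\vartheta+o(|\vartheta|^2).$$
Here $B_{11}=\mathrm E[\Lambda\psi']$, $B_{12}=\mathrm E[X\Lambda\psi']-1$ and $B_{22}=\mathrm E[X^2\Lambda\psi']$. Together with the Lipschitz property, this gives $|\mathrm E\psi_\vartheta|\le C|\vartheta|^2$ for all $\vartheta$.

Let $\nu_n(\tau)=\sum(1-U_i)(\psi_{\tau/\sqrt n}-\psi)(X_i^{\rm id})$. Then
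$$D_n=\nu_n(\tau_n)+\sum U_i(\psi_{\tau_n/\sqrt n}-\psi)(x_i).\tag{A.4}$$
The second term is at most $C|\tau_n|K/\sqrt n$ in absolute value.

For the first term, condition on $U$. For a class with bounded uniform entropy integral, each $L_k$-norm of the supremum of the empirical process is at most a constant times the sup-norm of the envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). So the $L_k$-norm of $\sup_{|\tau|\le2^j}|\nu_n(\tau)-\mathrm E(\nu_n(\tau)\mid U)|$ is at most $C_k2^j$. Summing over dyadic shells shows that $\sup_\tau|\nu_n(\tau)|/(1+|\tau|^2)$ has bounded moments. By (S1), so has $D_n$.

The empirical process of a Lipschitz, almost surely differentiable family can be linearized at bounded random arguments (van der Vaart 1998, Lemma 19.31). This gives
$$\nu_n(\tau_n)=\tau_n^\top W_n\dot\psi+\tfrac12\tau_n^\top B\tau_n+o_P(1).\tag{A.5}$$
Under $F^n$ we may take $U\equiv0$. By (S2), $D_n$ is then a quadratic form in $\mathbb G_n\chi$ and $\mathbb G_n\dot\psi$, up to $o_P(1)$. Its diagonal terms converge to a constant, so (2.4) holds with $\xi=0$.

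*M-estimator.* This is the one-step estimator with $T_n=\hat M_n$ and $\sigma_n=1$. Condition (S1) holds by (A.3). The moment bound for $D_n$ used only (S1), and it implies (S2) with $\chi=(\psi,0)^\top$. Condition (S3) is then clear. In particular, under $F^n$,
$$D_n=\mathbb G_n\psi\cdot\mathbb G_n(1-\psi')+\tfrac12B_{11}(\mathbb G_n\psi)^2+o_P(1).\tag{A.6}$$

*L-estimator.* The function $J$ has bounded variation, and $dJ$ is carried by $[F(y_-),F(y_+)]$. Let $\mathcal J(u)=\int_0^uJ=\int(u-s)_+\,dJ(s)$. By Fubini's theorem,
$$L_n+\delta/\sqrt n=\int[\mathcal J(F)-\mathcal J(F_n)]\,dy.\tag{A.7}$$
With (A.2), this gives
$$D_n=-n\int\big[\mathcal J(F_n)-\mathcal J(F)-J(F)(F_n-F)\big]dy=-\int\mathcal V_n\,dJ,$$
where
$$\mathcal V_n(s)=n\int_{F_n^{-1}(s)}^{F^{-1}(s)}(F_n(y)-s)\,dy$$
is a version of the process of Vervaat (1972). Since $0\le\mathcal V_n\le n\eta_n|F_n^{-1}-F^{-1}|$, the term $D_n$ has bounded moments.

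Now work under $F^n$, and let $y=F^{-1}(s)$ and $\mathbb B_n=\sqrt n(F_n-F)$. By asymptotic equicontinuity of $\mathbb B_n$,
$$\sqrt n\big(F_n(y+t/\sqrt n)-s\big)=\mathbb B_n(y)+f(y)t+o_P(1),$$
uniformly in $y\in[y_-,y_+]$ and bounded $t$. Hence $\mathcal V_n(s)=\mathbb B_n(y)^2/(2f(y))+o_P(1)$, uniformly in these $y$. So, up to $o_P(1)$, $D_n$ is a degenerate V-statistic with bounded kernel, and (2.4) holds with $\xi=0$. ∎

### A.4 Proof of Theorem 3.1(a)

*Step 1: the linear term.* Let
$$Z_n^\pm=n^{-1/2}\sum\big[(1-U_i)\psi(X_i^{\rm id})+U_ib_\pm\big]-\delta .$$
This is $Z_n$ when all outliers lie in $I_\pm$. It has mean $\pm\beta$ and variance $v^2+r(b_\pm^2-v^2)/\sqrt n+O(1/n)$. The third central moment of the bracket tends to $\mathrm E\psi^3$.

Replace the summands one at a time by Gaussians with the same mean and variance, and expand $\ell$ to third order. The remainders total $O(1/n)$, since $\ell^{(4)}$ is bounded. The hybrid sums converge in law to $\mathcal N(\pm\beta,v^2)$, uniformly in the index replaced. Hence
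$$\mathrm E\ell(Z_n^\pm)=\lambda_0+\frac{\rho_\pm}{\sqrt n}+o(n^{-1/2}),\qquad\rho_\pm=\frac{r\lambda_2}2(b_\pm^2-v^2)\pm\frac{\lambda_3}6\mathrm E\psi^3 .\tag{A.8}$$

*Step 2: the quadratic term.* Under contiguous i.i.d. alternatives with score $g$, the pair $(Z_n,D_n)$ converges in law to
$$Z(g)=W\psi+\langle\psi,g\rangle-\delta,\qquad D(g)=\mu_S(g)+W(\xi+2hg)+W^{\otimes2}(h).\tag{A.9}$$
Here $W^{\otimes2}$ is the double Wiener–Itô integral. For $h$ of finite rank, this is Le Cam's third lemma. The general case follows by contiguity and approximation, because the double sum in (2.4) has $L_2(F^n)$-norm at most $\sqrt2\,\|h\|$.

Let $g\in\mathcal G_\pm$ be bounded. The likelihood ratio then has bounded moments under $F^n$. By Hölder's inequality, $D_n$ is bounded in $L_{3/2}$ under $g$, so $\ell'(Z_n)D_n$ is uniformly integrable. Gaussian integration by parts gives
$$\mathrm E_g[\ell'(Z_n)D_n]\ \to\ j_S(g):=\pm\lambda_1\mu_S(g)+\lambda_2\langle\psi,\xi+2hg\rangle\pm\lambda_3\langle\psi,h\psi\rangle .\tag{A.10}$$

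By convexity, $\ell(\sqrt nS_n)\ge\ell(Z_n)+\ell'(Z_n)D_n/\sqrt n$. The event $\Omega_n^c$ contributes exponentially little to the expectation of the right side. Bounded elements are dense in $\mathcal G_\pm$, and $j_S$ is continuous. Therefore
$$\liminf\sqrt n\,(R_n(S_n)-\lambda_0)\ge\max_\pm a_S^\pm,\qquad a_S^\pm:=\rho_\pm+\sup_{\mathcal G_\pm}j_S .\tag{A.11}$$

*Step 3: the M-estimator.* For $g\in\mathcal G_\pm$ we have $\langle1-\psi',g\rangle=r$. Also $\langle\psi,1-\psi'\rangle=-AB_{11}$, since $\psi=A\Lambda$ wherever $\psi'\ne0$. Let $Z\sim\mathcal N(\pm\beta,v^2)$. By (A.6) and integration by parts,
$$j_M(g)=\mathrm E\Big[\ell'(Z)\big\{r(Z+\delta)+\tfrac12B_{11}(Z+\delta)^2\big\}-AB_{11}\big\{\ell''(Z)(Z+\delta)+\ell'(Z)\big\}\Big].$$
So $j_M$ is constant on each of $\mathcal G_+$ and $\mathcal G_-$. The average of its two values retains only the part of the integrand which is even in $Z$. It equals
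$$(r+B_{11}\delta)\,\mathrm E[Z\ell'(Z)]-AB_{11}\delta\lambda_2 .$$
By (2.3), $\mathrm E[Z\ell'(Z)]=\beta\lambda_1+v^2\lambda_2=A\lambda_2$, so the average is $rA\lambda_2$. With (A.8), we obtain $\frac12(a_M^++a_M^-)=a^*$.

*Step 4: the cancellation.* In this step, $\xi$ and $h$ denote the coefficients of $\mu=\mu_S-\mu_M$. The statistic $n(S_n-M_n)$ is translation invariant, so its limit law under $\theta=t/\sqrt n$ does not depend on $t$. By (A.9), this law has mean $\mu(t\Lambda)$ and variance $\|\xi+2th\Lambda\|^2+2\|h\|^2$. Hence $h\Lambda=0$ and $\langle\xi,\Lambda\rangle=0$.

Thus $\xi+2hg$ is orthogonal to $\Lambda$ for every $g$, and (2.2) yields
$$\lambda_2\langle\psi,\xi+2hg\rangle=-\lambda_1\langle d,\xi+2hg\rangle.$$
Since $\mu$ is quadratic,
$$\mu(g\mp d)=\mu(g)\mp\langle d,\xi+2hg\rangle+\langle d,hd\rangle .$$
Inserting both identities into (A.10), we get for $g\in\mathcal G_\pm$
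$$j_S(g)-j_M(g)=\pm\Big[\lambda_1\mu(g\mp d)-\lambda_1\langle d,hd\rangle+\lambda_3\langle\psi,h\psi\rangle\Big].$$
Take suprema over $\mathcal G_\pm$ and average the two. The last two terms cancel, and
$$\tfrac12(a_S^++a_S^-)=a^*+\Delta(S).\tag{A.12}$$
Together with (A.11), this proves (a). ∎

### A.5 Proof of Theorem 3.1(b)

We show that
$$\limsup\sqrt n\,(R_n(S_n)-\lambda_0)\le\max_\pm a_S^\pm<\infty .\tag{A.13}$$
Adding $m_0/n$ to $S_n$ adds $m_0$ to $D_n$. This does not affect the argument, and it changes $a_S^\pm$ by $\pm\lambda_1m_0$. We choose $m_0$ to make the two values equal. For odd $S_n$ and symmetric $F$ they are equal already. Then (A.11)–(A.13) give (b).

*Step 1: reduction to outliers in or near one tail.* Take deterministic contaminations which realize the upper limit in (A.13) along a subsequence. We pass to further subsequences freely. By part (a), $\sqrt n(\mathrm E\ell(\sqrt nS_n)-\lambda_0)$ is bounded below along this sequence.

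By Lemma A.1 and (A.1),
$$\mathrm E\ell(\sqrt nS_n)=\mathrm E\ell(Z_n)+O(n^{-1/2})=G(r\bar\psi_n-\delta,v)+o(1).$$
So we may assume that the sequence is extremal. Our assumptions are invariant under reflection of the model, so let $\bar\psi_n\to b_+$.

Put $\gamma_n=\sum U_i(b_+-\psi(x_i))$ and $\bar\gamma_n=\mathrm E\gamma_n$. Then $Z_n=Z_n^+-\gamma_n/\sqrt n$, with $\bar\gamma_n=o(\sqrt n)$ and $\operatorname{Var}\gamma_n\le C\bar\gamma_n$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\sqrt n\big(\mathrm E\ell(Z_n)-\mathrm E\ell(Z_n^+)\big)\le-(\lambda_1+o(1))\bar\gamma_n+C\sqrt{\bar\gamma_n}.$$
The left side is bounded below, so $\bar\gamma_n$ is bounded. As a sum of independent, bounded, nonnegative terms, $\gamma_n$ then has bounded moments. So has
$$D_n^+:=D_n-\gamma_n=\sqrt n\,(\sqrt nS_n-Z_n^+).$$
By (A.8),
$$\sqrt n\big(\mathrm E\ell(\sqrt nS_n)-\lambda_0\big)=\rho_++\mathrm E[\ell'(Z_n^+)D_n^+]+o(1).$$
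It remains to prove
$$\limsup\mathrm E[\ell'(Z_n^+)D_n^+]\le\sup_{\mathcal G_+}j_S<\infty .\tag{A.14}$$
Outliers within $O(n^{-1/2})$ of $y_+$ are still possible here, and they contribute to $D_n^+$ at order one. We show that they cannot raise the risk.

*Step 2: the L-estimator.* Let $D_n^\infty$ be the value of $D_n$ when all outliers are moved to $+\infty$. It has bounded moments. Take a bounded $g\in\mathcal G_+$ whose $q$ is carried by $[y_++1,\infty)$. Under this $g$, $D_n=D_n^\infty$ with probability tending to one. So $\mathrm E[\ell'(Z_n^+)D_n^\infty]\to j_L(g)$. The kernel found in A.3 is bounded, so $j_L$ is bounded on $\mathcal G_+$.

Return to the sequence of Step 1, and let
$$H_n(y)=n^{-1}\sum(1-U_i)1\{X_i^{\rm id}\le y\},\qquad K(y)=\sum U_i1\{x_i\le y\}.$$
By (A.7), $D_n^+=D_n^\infty-\Gamma_n$ on $\Omega_n$, where
$$\Gamma_n=\int\!\int_0^{K(y)}J\big(H_n(y)+u/n\big)\,du\,dy .$$
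In particular $\Gamma_n$, set to zero off $\Omega_n$, has bounded moments. We compare it with
$$\Gamma_n'=\int_{y_-}^\infty\!\int_0^{K(y)}A\Lambda'(y\wedge y_+)\,1\{H_n(y)+u/n\le F(y_+)\}\,du\,dy .$$
In both integrals, $|H_n(y)+u/n-F(y)|\le\eta_n$. So for small $\eta_n$ the two integrands

- vanish off $[y_--C\eta_n,\ y_++C\eta_n]$,
- are bounded for $|y-y_-|\le C\eta_n$, and
- differ by at most $C\eta_n$ elsewhere.

Since $\gamma_n=\int K(y)\psi'(y)\,dy$, both $\int_{y_-}^{y_+}K(y)\,dy$ and $K(y_-+C\eta_n)$ are at most $C\gamma_n$. Thus
$$|\Gamma_n-\Gamma_n'|\le C\eta_n(\gamma_n+K\eta_n)=o_P(1).$$

Given $U$, both $\Gamma_n'\ge0$ and $\ell'(Z_n^+)$ are nondecreasing in each ideal observation. Nondecreasing functions of independent variables have nonnegative covariance (Esary, Proschan and Walkup 1967). So for $z>0$,
$$\mathrm E\big[\ell'(Z_n^+)(\Gamma_n'\wedge z)\big]\ge\mathrm E\big[\mathrm E(\ell'(Z_n^+)\mid U)\ \mathrm E(\Gamma_n'\wedge z\mid U)\big].$$
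As $\mathrm E(\ell'(Z_n^+)\mid U)\to\lambda_1>0$ in $L_1$, the right side has nonnegative lower limit. Replace $\Gamma_n'$ by $\Gamma_n$ and let $z\to\infty$. We get $\liminf\mathrm E[\ell'(Z_n^+)\Gamma_n]\ge0$, which proves (A.14).

*Step 3: the one-step estimator, including $M_n$.* Let $\mathcal C$ be the closed convex hull of $\chi(I_+)$. By the continuity in (S2), $\mathcal C$ is the closure of $\{\mathrm E[q\chi]:r(q-1)\in\mathcal G_+\}$. For each $\epsilon>0$, the fraction of $x_i$ below $y_+-\epsilon$ tends to zero. So we may assume $\bar\chi_n\to u\in\mathcal C$.

Put $\tilde\tau_n=W_n\chi+ru$, so that $\tau_n=\tilde\tau_n+o_P(1)$. Let $\omega(s)=b_+-\psi(y_+-s)$ and $V_n=\tau_{n,1}+y_+\tau_{n,2}$. By (A.4) and (A.5), $D_n^+=\Pi_n-\Gamma_n+o_P(1)$, where now
$$\Pi_n=\tilde\tau_n^\top\big(W_n\dot\psi+r(1,b_+)^\top\big)+\tfrac12\tilde\tau_n^\top B\tilde\tau_n,$$
$$\Gamma_n=\sum U_i\,\sigma_n\,\omega\Big(\frac{y_+-x_i+V_n/\sqrt n}{\sigma_n}\Big).$$

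With $Z=W\psi+\beta$ and $\tau=W\chi+ru$, we have
$$\mathrm E[\ell'(Z_n^+)\Pi_n]\to\Psi(u):=\mathrm E\Big[\ell'(Z)\Big\{\tau^\top\big(W\dot\psi+r(1,b_+)^\top\big)+\tfrac12\tau^\top B\tau\Big\}\Big].\tag{A.15}$$
For $g=r(q-1)\in\mathcal G_+$, we have $\langle\dot\psi,g\rangle=r(1,b_+)^\top$ and $\langle\chi,g\rangle=r\,\mathrm E[q\chi]$. By (A.5) and (A.9), $j_O(g)=\Psi(\mathrm E[q\chi])$. Hence
$$\Psi(u)\le\max_{\mathcal C}\Psi=\sup_{\mathcal G_+}j_O<\infty .$$

The function $\omega$ is nondecreasing and Lipschitz. It vanishes for $s\le0$, is eventually constant, and satisfies $\min(s_+,1)\le C\omega(s)$. Therefore
$$|\sigma\omega(s/\sigma)-\omega(s)|\le C|\sigma-1|\,\omega(s)\qquad\text{for }\tfrac12\le\sigma\le2 .$$
Put $k_n(t)=\sum U_i\,\omega(y_+-x_i+t/\sqrt n)$. This function is nonnegative, nondecreasing and Lipschitz with constant $CK/\sqrt n$, and $k_n(0)=\gamma_n$. It follows that
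$$\Gamma_n=k_n(\tilde V_n)+o_P(1),\qquad\tilde V_n=\tilde\tau_{n,1}+y_+\tilde\tau_{n,2}.$$
All of $D_n^+$, $\Pi_n$ and $k_n(\tilde V_n)$ have bounded moments. Integrating out $U$, with $\bar k_n(t)=\mathrm Ek_n(t)$, we obtain
$$\mathrm E[\ell'(Z_n^+)D_n^+]=\Psi(u)-\mathrm E\big[\ell'(W_n\psi+\beta)\,\bar k_n(\tilde V_n)\big]+o(1).$$

By the Arzelà–Ascoli theorem, we may assume that $\bar k_n$ converges locally uniformly to a nonnegative, nondecreasing $k$. The last expectation then tends to $\mathrm E[\ell'(Z)k(V)]$, where $V=\tau_1+y_+\tau_2$. By (S3), the Gaussian pair $(Z,V)$ has nonnegative covariance, so $\mathrm E(k(V)\mid Z)$ is nondecreasing in $Z$. Hence $\mathrm E[\ell'(Z)k(V)]\ge\lambda_1\mathrm Ek(V)\ge0$, which proves (A.14). ∎

### A.6 Proof of Theorem 3.1(c)

Call a function on $L_2^0$ *flat* if adding to its argument a difference of two elements of $\mathcal G_+$, or of two elements of $\mathcal G_-$, leaves it unchanged. If $\mu$ is flat, then $\Delta(S)=0$, because $g_+-d=g_-+d$.

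Such differences are orthogonal to all functions which are constant on each tail. So $\mu_M$ is flat by (A.6). By (A.5), $\mu_O$ is flat if $\chi$ is constant on each tail.

Now let $S_n$ be monotone with $\xi=0$ and kernel $h$. Take bounded $g,g'\in\mathcal G_+$ whose densities $q,q'$ have compact supports, with that of $q'$ to the right of that of $q$. Realize both contaminations with the same $U$ and the same ideal sample. Then $Z_n$ is the same for both, so $D_n$ is at least as large under $g'$ as under $g$.

On this space, $\mathbb G_n\phi=W_n\phi+\langle\phi,g\rangle+o_P(1)$ under $g$, and likewise under $g'$. So the finite rank approximation gives (A.9) jointly for $g$ and $g'$, with the same $W$. Therefore
$$D(g')-D(g)=\mu_S(g')-\mu_S(g)+2W\big(h(g'-g)\big)\ \ge\ 0\quad\text{a.s.}$$
A nonnegative Gaussian variable is constant, so $h(g'-g)=0$.

Any two bounded, compactly supported densities on $I_+$ can be compared with a third one further to the right. By density, $h$ annihilates all differences in $\mathcal G_+$. The same argument applies to $\mathcal G_-$. Since $\xi=0$, $\mu_S$ is flat. Finally, $L_n$ is monotone because $J\ge0$. ∎

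### A.7 Proof of Corollaries 4.1 and 4.2

Corollary 4.1 is contained in Theorem 3.1.

For Corollary 4.2, note that $\psi$, $\chi_1$ and $\dot\psi_2$ are odd, that $\chi_2$ and $\dot\psi_1$ are even, and that $B_{11}=B_{22}=0$. The values of $W$ at even functions are independent of those at odd functions. So (A.15) becomes
$$\Psi(u)=r(1+B_{12}u_2)\,\mathrm E[\ell'(Z)\tau_1]+ru_2\,\mathrm E\big[\ell'(Z)(W\dot\psi_2+rb)\big].$$
For odd $\phi$ we have $\langle\phi,d\rangle=r\,\mathrm E[\phi q_+]$, and (2.2) gives
$$\mathrm E\big[\ell'(Z)\big(W\phi+r\,\mathrm E[\phi q_+]\big)\big]=\lambda_2A\langle\phi,\Lambda\rangle .$$
Apply this to $\chi_1$, where $\langle\chi_1,\Lambda\rangle=1$ by equivariance, and to $\dot\psi_2$, where $\langle\dot\psi_2,\Lambda\rangle=-B_{12}$. We obtain
$$\Psi(u)=rA\lambda_2+\lambda_1r^2(u_1-u^*)(1+B_{12}u_2).$$
Under symmetry, $a_O^+=a_O^-$ and $\rho_++rA\lambda_2=a^*$. So (A.12) gives the formula for $\Delta(O)$, and (a) follows.

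In (b), $\chi_2=0$. As $\chi_1$ is continuous on $I_+$ and $q_+>0$ on the interior of $I_+$, we have $u^*=\sup_{I_+}\chi_1$ only if $\chi_1$ is constant there. ∎

### A.8 Proof of Proposition 5.1

Let $T_n$ be the coordinatewise sample median, centered at its ideal value. By (A.3), $\sqrt nT_n$ has bounded moments. For a bounded Lipschitz function $\phi$ with $\mathrm E\phi=0$ and $\mathrm E[\phi\Lambda]=0$, put
$$\hat{\mathbb G}_n\phi=n^{-1/2}\sum\phi(X_i-T_n).$$
This statistic is translation invariant.

The difference $\hat{\mathbb G}_n\phi-\mathbb G_n\phi$ is at most $C\sqrt n|T_n|$ in absolute value, so it has bounded moments. It is also $o_P(1)$ along any sequence of contaminations. Indeed, the outliers contribute at most $CK|T_n|/\sqrt n$, the centered ideal part is $O_P(n^{-1/2})$ by the maximal inequality used in A.3, and $\mathrm E\phi(X-t)=o(|t|)$.

For any polynomial $C_n$ in such statistics, uniformly on $\tilde{\mathcal Q}_n$,
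$$\mathrm E|\sqrt nS_n+t_nC_n|^2=n\,\mathrm E|S_n|^2+2t_n\mathrm E[Z_n^\top C_n]+o(t_n).$$
Consider a sequence of contaminations which attains either of the two maximal risks up to $o(t_n)$. By (A.1), it maximizes the f-o bias in the limit. So it suffices to show that $2\,\mathrm E[Z_n^\top C_n]\to-\kappa$ along all bias-maximizing sequences.

(a) Choose $\phi$ as above with $\phi=\pm1$ on $I_\pm$. This is possible because $1$ and $\Lambda$ are linearly independent on $(y_-,y_+)$. Put
$$N_n=\hat{\mathbb G}_n\phi,\qquad C_n=N_n^3-3\|\phi\|^2N_n.$$
Along extremal sequences, $(Z_n,N_n)$ converges in law to $(W\psi\pm\beta,\ W\phi\pm r)$. By (2.2), $\langle\psi,\phi\rangle=-\beta\langle d,\phi\rangle=-\beta r$. For either sign, Gaussian integration by parts gives
$$\mathrm E[Z_nC_n]\to\beta r^3+3r^2\langle\psi,\phi\rangle=-2\beta r^3 .$$

(b) Choose a Lipschitz map $\phi(x)=w(|x|)\,x$ with $\phi(x)=x/|x|$ for $|x|\ge c$ and $\mathrm E[w(|X|)|X|^2]=0$. Let $\Sigma=\phi\phi^\top-|\phi|^2\,\mathrm{Id}/p$. By spherical symmetry, all entries of $\phi$ and $\Sigma$ are centered and orthogonal to $\Lambda(x)=x$. Put
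$$C_n=-(\hat{\mathbb G}_n\Sigma)(\hat{\mathbb G}_n\phi).$$

Along a bias-maximizing subsequence, $\bar\psi_n\to bu$ for some unit vector $u$. Since $|\psi|\le b$, this forces $n^{-1}\sum|\psi(x_i)-bu|^2\to0$. As $\phi(x)=\phi(\psi(x)/A)$, we get $\bar\phi_n\to u$ and $\bar\Sigma_n\to uu^\top-\mathrm{Id}/p$.

The map $\Sigma$ is even, so $W\Sigma$ is independent of $(W\psi,W\phi)$. Moreover, $\mathrm E[\phi\psi^\top]$ is a multiple of $\mathrm{Id}$, and $uu^\top-\mathrm{Id}/p$ has trace zero. Hence
$$\mathrm E[Z_n^\top C_n]\to-r\operatorname{tr}\Big[\big(uu^\top-\mathrm{Id}/p\big)\big(r^2b\,uu^\top+\mathrm E[\phi\psi^\top]\big)\Big]=-br^3\Big(1-\frac1p\Big).\qquad∎$$
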